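\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bj}{{\bf j}}
\newcommand{\Hyp}{{\cal H}_{k}^\lambda}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent Proof:}{\hfill$\Box$\par\medskip}

\title{The Sample Complexity of Log-Linear Models\\ with a Probability Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk bounds for $k$-factor log-linear models on $n$ variables often assume
that no probability lies below a floor $\lambda$. The purpose is to keep the
logarithmic loss bounded. We show that the floor also lowers the statistical
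dimension of the model, and for every fixed $k\ge4$ we determine by how much.
If $\lambda$ is $e^{-B}$ times the uniform probability, with $1\le B\le\sqrt n$,
then the sample size needed to learn the distribution to a small fixed accuracy
is of order $(B^2n^k)^{k/(k+1)}$. For $4$-factor models and constant $B$ this is
$n^{16/5}$, although the number of parameters and the VC dimension are of order
$n^4$. We obtain the minimax Kullback-Leibler risk for all larger sample sizes
up to a constant factor, and we show that maximum likelihood subject to the
floor attains it. The main tool is a bound on the Gaussian complexity of
nonnegative polynomials.
\end{abstract}

{\bf Key words:} Markov network, minimax risk, maximum likelihood,
Gaussian complexity, nonnegative polynomials, hypercontractivity

\section{INTRODUCTION}

Consider $n$ discrete random variables which interact in groups of at most $k$,
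and suppose that their joint distribution is to be estimated from $l$
observations. The model has about $n^k$ parameters. Now suppose we are told one
more thing: no outcome is much less likely than it would be under the uniform
distribution. This does not remove any parameter. It does not make the
interaction graph sparse, and it still allows a constant part of the
probability to sit on an exponentially small fraction of the outcomes. Does it
save any observations?

The question comes from Herrmann and Janzing (2003). They arrange log-linear
models in classes $\Hyp$, indexed by the order $k$ and by a lower bound $\lambda$
on all probabilities, which we call the \emph{floor}. Their confidence term has
the order $\ln(1/\lambda)\sqrt{n^k/l}$. Here $n^k$ comes from the VC dimension,
and the floor serves only to bound the loss. Since $\ln(1/\lambda)$ is at least
of order $n$, the term is small only for $l\gg n^{k+2}$. They suggest that
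Gaussian complexities might give better bounds.

We find the exact order of the risk when the true distribution belongs to
$\Hyp$. Let $\lambda$ be $e^{-B}$ times the uniform probability, and put
\begin{equation}\label{eq:lstar}
 l_*:=(B^2n^k)^{\frac{k}{k+1}} .
\end{equation}
Fix $k\ge4$ and the number of values of a variable, and let $1\le B\le\sqrt n$.
With fewer than $l_*$ observations the minimax Kullback-Leibler risk is bounded
away from zero. For $l\ge l_*$ it is, up to a constant factor,
\begin{equation}\label{eq:rate}
 \min\Big\{\Big(\frac{l_*}{l}\Big)^{\frac{k+1}{2k+1}},\ \frac{n^k}{l}\Big\}.
\end{equation}
This rate is attained by the estimator of Herrmann and Janzing, the minimizer of
the empirical risk in $\Hyp$. So the floor saves more than a constant factor
of observations exactly when $B=o(\sqrt n)$. The order $n^k/l$, on which the
criterion of Akaike (1973) rests, is correct only from $l\asymp n^{k+1}/B^2$ on.

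Let us compare this with earlier work. Without a floor, the number of parameters
governs the rate. Devroye, Mehrabian and Reddad (2020) prove this for Ising
models in total variation, and their upper bound extends directly to $k$-factor
models, where it gives $O(n^k)$ observations. To our knowledge this was also the
best available sample size for $\Hyp$. Barron and Sheu (1991) obtain the
parametric Kullback-Leibler rate for maximum likelihood in growing exponential
families, assuming among other things a bounded log-density. Smaller samples are
known to suffice when the total interaction at each variable is bounded (Klivans
and Meka 2017, Vuffray, Misra and Lokhov 2019, Dagan et al.\ 2020). The floor
implies no such bound uniformly in $n$.

Closest in spirit are the results of Eskenazis and Ivanisvili (2021) and
Eskenazis, Ivanisvili and Streck (2023). Polynomials of fixed degree in binary
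variables which are bounded on \emph{both} sides have metric entropy $O(\ln n)$
at each fixed scale. Hence a floor and a ceiling, both within a constant factor
of the uniform probability, reduce the sample size to $O(\ln n)$. The proofs use
the Bohnenblust-Hille inequality or a junta theorem. Both need the two-sided
bound, and both concern the uniform distribution. We have a bound on one side
only, and our data can be far from uniform.

Section~\ref{sec:models} defines the model class and connects it with
nonnegative polynomials. Section~\ref{sec:gauss} bounds the Gaussian complexity
of these polynomials, and Section~\ref{sec:upper} derives the upper bound on the
risk. Section~\ref{sec:lower} gives the matching lower bound. Consequences for
sample size and model selection are drawn in Section~\ref{sec:select}.

\section{LOG-LINEAR MODELS WITH A FLOOR}\label{sec:models}

\subsection{The Model Class and Its Risk}

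Each variable takes $m\ge2$ values, so the sample space is
$\Omega=\{1,\dots,m\}^n$. The numbers $m$ and $k\ge2$ are fixed. The letters
$c,C$ denote positive constants which depend only on $k$ and $m$ and may change
from line to line, and $\asymp$ means equality up to such constants. We always
assume that $n$ exceeds a constant depending on $k$ and $m$.

Let $U$ be the uniform distribution on $\Omega$. We write $E_P$ for the average
over $\Omega$ with respect to $P$, and $\E$ for the expectation over samples and
auxiliary random variables. Let $V$ be the space spanned by the functions of at
most $k$ variables. We call its elements polynomials of degree at most $k$. Its
dimension is $D=\sum_{j\le k}\binom nj(m-1)^j\asymp n^k$.

\begin{definition}
Let $B>0$ and $\lambda=e^{-B}m^{-n}$. The class $\Hyp$ consists of all
probability distributions $P$ on $\Omega$ with $\ln P\in V$ and $P(x)\ge\lambda$
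for every $x$.
\end{definition}

Let $x_1,\dots,x_l\in\Omega$ be drawn independently from an unknown $P\in\Hyp$.
The risk and the empirical risk of a distribution $P'$ are
\[
 R(P')=-E_P\ln P',\qquad R_{emp}(P')=-\frac1l\sum_{i\le l}\ln P'(x_i).
\]
The excess risk $R(P')-R(P)$ is the Kullback-Leibler distance $\KL(P\|P')$. We
denote by $\hat P$ any minimizer of $R_{emp}$ over the compact set $\Hyp$. The
rate (\ref{eq:rate}) can be written as $d_*/l$, with the effective dimension
\begin{equation}\label{eq:dstar}
 d_*:=\min\big\{n^k,\ (B^2n^kl)^{\frac{k}{2k+1}}\big\}.
\end{equation}

\subsection{Why the Floor Matters}

The VC dimension cannot detect the floor. For every $f\in V$ and all small
$t>0$, the distribution proportional to $e^{tf}$ lies in $\Hyp$ and has the same
level sets as $f$. We therefore need a measure of complexity which depends on
scale.

Inner products and norms $\|\cdot\|_p$ of functions refer to $U$. We identify an
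operator $A$ on $L^2(U)$ with its kernel, $(Af)(x)=\langle A(x,\cdot),f\rangle$.
Then $\|A\|_p$ denotes the norm of the kernel in $L^p(U\times U)$, so that
$\|A\|_2$ is the Hilbert-Schmidt norm. The operator norm is $\|A\|_{op}$, and
$A\circ A'$ is the pointwise product of kernels.

Let $\Pi$ be the orthogonal projection onto $V$ and $K$ its kernel. The space
$V$ is invariant under relabelling the values of each variable, and these
relabellings act transitively on $\Omega$. Therefore
\[
 \|K(x,\cdot)\|_2^2=K(x,x)=D\qquad\text{for all }x.
\]
We use hypercontractivity in the following form (O'Donnell 2014, Theorem~10.21):
\begin{equation}\label{eq:hyper}
 \|f\|_p\le(mp)^{k/2}\|f\|_2\qquad(f\in V,\ p\ge2).
\end{equation}

\begin{lemma}\label{lem:N}
Let $\cN:=\{g\in V:\ g\ge0,\ E_Ug\le1\}$. Then $\ln(P/\lambda)\in B\cN$ for every
$P\in\Hyp$. Moreover, $\|g\|_2\le C$ for every $g\in\cN$.
\end{lemma}
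\textit{Remark:} The second statement is well known. For related uses see
Austrin and H{\aa}stad (2011) and, on the sphere, Ghosh (2026).

\begin{proof}
The function $\ln(P/\lambda)$ is nonnegative, and Jensen's inequality gives
$E_U\ln(P/\lambda)\le\ln E_U(P/\lambda)=B$. For $g\in\cN$, combine
$\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ with (\ref{eq:hyper}).
\end{proof}

\section{LEARNING MODELS WITH A FLOOR}

\subsection{Gaussian Complexity of Nonnegative Polynomials}\label{sec:gauss}

For a function $F$ on $\Omega$ put $h(F):=\max_{g\in\cN}\langle g,F\rangle$. This
functional is sublinear. It is also monotone, because the elements of $\cN$ are
nonnegative. We have $h(1)=1$ and, by Lemma~\ref{lem:N},
\begin{equation}\label{eq:h}
 0\le h(F)=h(\Pi F)\le C\|\Pi F\|_2 .
\end{equation}

\begin{definition}
For real $d>0$, let $\omega(d)$ be the supremum of $\E h(H)$ over all centered
Gaussian random functions $H$ on $\Omega$ whose covariance
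$\Sigma(x,y)=\E H(x)H(y)$ satisfies $\|\Sigma\|_{op}\le1$ and $\tr\Sigma\le d$.
\end{definition}

By scaling, a covariance with operator norm at most $\tau$ and trace at most
$\tau d$ gives $\E h(H)\le\sqrt\tau\,\omega(d)$. We may always replace $H$ by
$\Pi H$, so $\omega(d)=\omega(D)$ for $d\ge D$. Inequality (\ref{eq:h}) gives
$\omega(d)\le C\sqrt d$, which is the order for a Euclidean ball. For large $d$
we will lower the exponent $1/2$ to
\[
 \alpha:=\frac{k-1}{2k}.
\]

\begin{lemma}\label{lem:width}
For all $d>0$ we have $\omega(d)\le C\,(d^{\alpha}+D^{1/8}d^{1/4})$.
\end{lemma}
\textit{Remark:} For $k\ge4$ and $d=D$, the gain over the ball is $n^{-1/2}$.
Blekherman (2004) found the same factor for the volume radius of the nonnegative
forms on the sphere. We need a bound for every covariance, because ours will
depend on the data. The idea is that a nonnegative polynomial has nonnegative
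mean under a random Gibbs weight. The weight is controlled by a second moment
calculation like the one for spin glasses at high temperature (Talagrand 2003).

\begin{proof}
For $d\le1$ the bound $C\sqrt d$ suffices, so let $d\ge1$. Write
$H=\sum_i\gamma_if_i$ with independent standard Gaussians $\gamma_i$ and with
$f_i\in V$, $\sum_i\|f_i\|_2^2\le d$.

First we remove the points of large variance. By (\ref{eq:hyper}), the function
$\Sigma(x,x)=\sum_if_i(x)^2$ has $L^2$ norm at most $\sum_i\|f_i\|_4^2\le Cd$.
Let $\chi$ be the indicator of $\{x:\Sigma(x,x)\le Td\}$. If the constant
$T\ge1$ is large enough, the covariance of $(1-\chi)H$ has trace at most
$(Cd)^2/(Td)\le d/2$. Its operator norm is at most $1$. With $G:=\chi H$ we obtain
\begin{equation}\label{eq:trunc}
 \E h(H)\le\E h(G)+\omega(d/2).
\end{equation}
The covariance $S(x,y)=\chi(x)\Sigma(x,y)\chi(y)$ of $G$ satisfies $|S|\le Td$.
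If $\chi(x)=1$, then $\Sigma(x,\cdot)\in V$ has squared norm
$\Sigma^2(x,x)\le\Sigma(x,x)\le Td$, since $\Sigma^2\le\Sigma$ as operators. We
apply (\ref{eq:hyper}) in the second variable only and get
\begin{equation}\label{eq:Sp}
 \|S\|_p\le Td\,\min\{1,\,mp\,d^{-1/k}\}^{k/2}\qquad(p\ge2).
\end{equation}
In particular $\|S\|_4\le C\sqrt d$.

Now let $0<\beta\le\beta_0:=(4emT)^{-1/2}d^{-\alpha}$, and define the random
function $Y$ by
\[
 \exp\Big(-\beta G-\frac{\beta^2}2\,\E G^2\Big)
 =1-\beta G+\frac{\beta^2}2(G^2-\E G^2)+Y .
\]
The left side is positive. Since $h$ is monotone and sublinear,
\begin{equation}\label{eq:pos}
 \beta\,h(G)\le1+\frac{\beta^2}2\,h(G^2-\E G^2)+h(Y).
\end{equation}
The function $Y$ is the sum of the terms of order at least three in the Hermite
expansion of the exponential. Hence
$\E Y(x)Y(y)=\sum_{j\ge3}\beta^{2j}S(x,y)^j/j!$. We integrate this against $K$
and use the Cauchy-Schwarz inequality:
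\[
 \E\|\Pi Y\|_2^2\le\sqrt D\,\sum_{j\ge3}\frac{\beta^{2j}\|S\|_{2j}^j}{j!}.
\]
For $j\ge3$ and $t>0$ we have $\min\{1,t\}^{kj/2}\le t^{\,j+3(k-2)/2}$. Take
$t=2mj\,d^{-1/k}$, and use (\ref{eq:Sp}) and $j!\ge(j/e)^j$. The sum is then at
most
\[
 \sum_{j\ge3}\Big(\frac{\beta^2}{2\beta_0^2}\Big)^j
 \big(2mj\,d^{-1/k}\big)^{\frac{3(k-2)}2}
 \le C\Big(\frac{\beta}{\beta_0}\Big)^6d^{-\frac{3(k-2)}{2k}}
 \le C\beta^6d^{3/2}.
\]
With (\ref{eq:h}) and (\ref{eq:pos}) this gives
\begin{equation}\label{eq:three}
 \E h(G)\le\frac1\beta+\frac\beta2\,\E h(G^2-\E G^2)+C\beta^2D^{1/4}d^{3/4}.
\end{equation}
The function $G^2-\E G^2$ has covariance $2\,S\circ S$, and
\begin{equation}\label{eq:trSS}
 \tr\big(\Pi(S\circ S)\Pi\big)\le\|K\|_2\|S\|_4^2\le C\sqrt D\,d .
\end{equation}
So the middle term in (\ref{eq:three}) is at most $C\beta D^{1/4}d^{1/2}$. We
choose $1/\beta=\max\{1/\beta_0,\,D^{1/8}d^{1/4}\}$. Then (\ref{eq:trunc}) yields
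\[
 \omega(d)\le C(d^\alpha+D^{1/8}d^{1/4})+\omega(d/2).
\]
Iterate until the argument is at most $1$, and sum the geometric series.
\end{proof}

This bound is sufficient for $k\ge5$. For $k=4$ we improve it by applying it to
the quadratic term in its own proof.

\begin{lemma}\label{lem:four}
For $k=4$ and all $d>0$ we have $\omega(d)\le C\,(d^{3/8}+(Dd)^{1/6})$.
\end{lemma}
\begin{proof}
Since $\omega$ is constant beyond $D$, Lemma~\ref{lem:width} gives
$\omega(d')\le CD^{1/8}d'^{1/4}$ for all $d'>0$. Let $F$ be any centered Gaussian
function, with covariance $\Gamma$. Split $F$ according to whether the
eigenvalues of $\Gamma$ exceed $\tau$. The eigenvalues which do have sum at most
$\|\Gamma\|_2^2/\tau$. Hence
\begin{equation}\label{eq:split}
 \E h(F)\le C\tau^{-1/2}\|\Gamma\|_2+CD^{1/8}(\tau\tr\Gamma)^{1/4}.
\end{equation}

We may assume $1\le d\le D$, and we keep the notation of the previous proof. Let
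$G'$ be an independent copy of $G$. The function $G^2-G'^2=(G+G')(G-G')$ has the
law of $2GG'$. By Jensen's inequality,
\[
 \E h(G^2-\E G^2)\le2\,\E h(\Pi(GG')).
\]
Let $M_i$ be multiplication by $\chi f_i$, and put $A_i:=\Pi M_iS^{1/2}$. Given
$G$, the function $\Pi(GG')$ is Gaussian with covariance
$\Gamma=\sum_{i,j}\gamma_i\gamma_jA_iA_j^*$. Since $\sum_iM_iAM_i=A\circ S$ for
every operator $A$,
\[
 \sum_iA_iA_i^*=\Pi(S\circ S)\Pi,\qquad
 \sum_iA_i^*A_i=S^{1/2}(K\circ S)S^{1/2}.
\]
Thus $\E\tr\Gamma\le C\sqrt D\,d$ by (\ref{eq:trSS}). Next we expand the fourth
moment into its three pairings, as for the noncommutative Khintchine inequality
(Lust-Piquard 1986). The crossing pairing is bounded by the Cauchy-Schwarz
inequality. This gives
\begin{align*}
 \E\|\Gamma\|_2^2
 &\le\Big\|\sum_iA_iA_i^*\Big\|_2^2+2\sum_{i,j}\|A_iA_j^*\|_2^2
 =\Big\|\sum_iA_iA_i^*\Big\|_2^2+2\Big\|\sum_iA_i^*A_i\Big\|_2^2\\
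 &\le\|S\|_4^4+2\|K\|_4^2\|S\|_4^2\le CDd .
\end{align*}
Here we used $\|S\|_{op}\le1$, and $\|K\|_4\le C\sqrt D$ from (\ref{eq:hyper}).

Apply (\ref{eq:split}) conditionally on $G$ with $\tau=(Dd)^{1/3}$, and average
by Jensen's inequality. We obtain $\E h(G^2-\E G^2)\le C(Dd)^{1/3}$. In
(\ref{eq:three}) now take $1/\beta=\max\{1/\beta_0,(Dd)^{1/6}\}$. A maximum is at
least the geometric mean, so
$\beta^{-3}\ge d^{9/16}(Dd)^{1/4}\ge D^{1/4}d^{3/4}$. All three terms are
therefore at most $C/\beta$. We conclude by iterating (\ref{eq:trunc}) as before.
\end{proof}

Let $d\ge n^{k^2/(k+1)}$, so that $D\le Cd^{(k+1)/k}$. For $k\ge5$ we have
$D^{1/8}d^{1/4}\le Cd^{(3k+1)/(8k)}\le Cd^\alpha$. For $k=4$ we have
$(Dd)^{1/6}\le Cd^{3/8}$. The two lemmas thus give
\begin{equation}\label{eq:omega}
 \omega(qd)\le Cq^{1/6}d^{\alpha}
 \qquad(k\ge4,\ \ d\ge n^{k^2/(k+1)},\ \ 0<q\le1).
\end{equation}

\subsection{Risk of the Empirical Minimizer}\label{sec:upper}

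We use an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015).
Their offset is quadratic. Our log-likelihood ratios can be of order $n$, and the
Kullback-Leibler distance controls large values only linearly. We therefore use
Huber's function: $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise.
Put $\cF:=B(\cN-\cN)$. For points $x_1,\dots,x_l$ and $z\in\R^l$ define
\[
 \Phi(z):=\max_{u\in\cF}\ \sum_{i\le l}\big(z_iu(x_i)-\psi(u(x_i))\big).
\]
This function is convex, Lipschitz and nonnegative, with $\Phi(0)=0$. From now on
$\gamma$ is a standard Gaussian vector in $\R^l$. For $I\subset\{1,\dots,l\}$ we
write $z_I$ for $z$ with the coordinates outside $I$ set to zero.

\begin{lemma}\label{lem:offset}
For every $P\in\Hyp$ we have $\E\,\KL(P\|\hat P)\le\frac1{3l}\,\E\,\Phi(18\gamma)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:N}, the function $\hat u=\ln(\hat P/P)$ lies in $\cF$. Comparing
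second derivatives shows that $e^t-1-t\ge\psi(t)/3$. Since $E_Pe^{\hat u}=1$,
\[
 \KL(P\|\hat P)=-E_P\hat u=E_P(e^{\hat u}-1-\hat u)\ge\tfrac13E_P\psi(\hat u).
\]
Let $E_l$ be the empirical average. The definition of $\hat P$ gives
$E_l\hat u\ge0$. With $\varphi(t):=2t+\psi(t)/6$ we get
\begin{align*}
 \KL(P\|\hat P)&\le2(E_l-E_P)\hat u-\tfrac13E_P\psi(\hat u)\\
 &=(E_l-E_P)\varphi(\hat u)-\tfrac16(E_l+E_P)\psi(\hat u).
\end{align*}
Take the maximum over $\cF$, and use Jensen's inequality to replace $E_P$ by the
average over an independent second sample. Exchanging the $i$-th points of the
two samples does not change the last term. So, with independent uniform signs
$\sigma_i$,
\[
 l\,\E\,\KL(P\|\hat P)\le2\,\E\max_{u\in\cF}\sum_i
 \big(\sigma_i\varphi(u(x_i))-\tfrac16\psi(u(x_i))\big).
\]
The contraction principle, in the form of Meir and Zhang (2003, Lemma~5), states
that an $L$-Lipschitz function $\varphi$ in such an expression may be replaced by
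$t\mapsto Lt$, whatever the additive term is. We take $L=3\sqrt{2/\pi}$, which
exceeds $13/6$. Finally we realize $\sigma_i$ as the sign of $\gamma_i$. Then
$L\sigma_i=\E(3\gamma_i\mid\sigma_i)$, and Jensen's inequality bounds the right
side by $\frac13\E\Phi(18\gamma)$.
\end{proof}

To bound $\Phi$ we split the spectrum of the Gram matrix of the sample, as is
usual for kernel classes (Bartlett, Bousquet and Mendelson 2005). Since $\psi$
grows only linearly, the offset fails to absorb a small set of coordinates. We
treat that set as a smaller instance of the same problem.

\begin{lemma}\label{lem:Phi}
Let $d,w>0$ satisfy $\omega(qd)\le q^{1/6}w$ for all $0<q\le1$. Then for any
points $x_1,\dots,x_l$, any $I\subset\{1,\dots,l\}$ and any $t\ge1$,
\[
 \E\,\Phi(t\gamma_I)\le Ct^2\Big(d+Bw\sqrt{(|I|+d)D/d}\,\Big).
\]
\end{lemma}
\begin{proof}
We first prove a splitting inequality. Let $Q$ be an orthogonal projection of
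$\R^l$ onto a subspace of the vectors supported in a set $J$. Put
$H:=\sum_i(\gamma_J-Q\gamma)_iK(x_i,\cdot)$. Then
$\sum_i(\gamma_J-Q\gamma)_iu(x_i)=\langle u,H\rangle$ for $u\in V$. Write
$tQ\gamma=a+b$, where $a$ is obtained by clipping each coordinate to
$[-1/2,1/2]$. We have $a_iy\le a_i^2+\psi(y)/2$ for all real $y$, and so
\[
 \Phi(t\gamma_J)\le tB\big(h(H)+h(-H)\big)+|a|^2+\tfrac12\Phi(2b).
\]
Pisier's inequality (Pisier 1986, Theorem~2.2) states that
\[
 \E\Phi\big(F(\gamma)-\E F(\gamma)\big)\le\E\Phi\big(\tfrac\pi2F'(\gamma)\gamma'\big)
\]
for convex $\Phi$ and Lipschitz $F:\R^l\to\R^l$, where $\gamma'$ is an independent
copy of $\gamma$. The vector $b$ is an odd Lipschitz function of $\gamma$. Almost
surely its derivative maps $\gamma'$ to $t(Q\gamma')_{J'}$, where
\[
 J':=\{i:\ |t(Q\gamma)_i|>1/2\}\subset J .
\]
Since $\gamma'-Q\gamma'$ is centered and independent of $Q\gamma'$ and $J'$,
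Jensen's inequality allows us to replace $Q\gamma'$ by $\gamma'$. Altogether,
\begin{equation}\label{eq:step}
 \begin{split}
 \E\Phi(t\gamma_J)&\le2tB\,\E h(H)+t^2\tr Q+\tfrac12\,\E\Phi(\pi t\gamma'_{J'}),\\
 \E|J'|&\le4t^2\tr Q .
 \end{split}
\end{equation}

Now put $l':=|I|+d$. Let $M$ be the smallest number such that
\[
 \E\Phi(t\gamma_J)\le Mt^2(|J|/l')^{1/6}\qquad\text{for all }J\subset I,\ t\ge1 .
\]
It is finite because $\Phi$ is Lipschitz and $\Phi(0)=0$. Fix $t\ge1$ and a
nonempty $J\subset I$, and set
\[
 q:=|J|/l',\qquad\kappa:=\pi^{-12}/4,\qquad d':=\kappa qd/t^2 .
\]
The Gram matrix $(K(x_i,x_j))_{i,j\in J}$ has trace $|J|D$. Let $Q$ project onto
its eigenvectors with eigenvalue above $|J|D/d'$. Then $\tr Q\le d'$. The nonzero
eigenvalues of the covariance of $H$ are the remaining nonzero eigenvalues of the
Gram matrix. Therefore
\[
 \E h(H)\le\sqrt{|J|D/d'}\;\omega(d')\le Ct\,q^{1/6}w\sqrt{l'D/d}.
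\]
The second term of (\ref{eq:step}) is at most $qd$. For the third, note that
$\E|J'|\le4\kappa ql'$. Conditioning on $J'$ and using concavity, we find
\[
 \E\Phi(\pi t\gamma'_{J'})\le M\pi^2t^2(4\kappa q)^{1/6}=Mt^2q^{1/6}.
\]
Divide (\ref{eq:step}) by $t^2q^{1/6}$ and take the supremum over $J$ and $t$. We
obtain $M\le CBw\sqrt{l'D/d}+d+M/2$, which proves the lemma.
\end{proof}

\begin{theorem}\label{theo:upper}
Let $k\ge4$, $1\le B\le\sqrt n$ and $l\ge l_*$. Then for every $P\in\Hyp$,
\[
 \E\,\KL(P\|\hat P)\le C\,\frac{d_*}{l}.
\]
\end{theorem}
\begin{proof}
The second entry in (\ref{eq:dstar}) is $l_*^{(k+1)/(2k+1)}l^{k/(2k+1)}$, and
$l_*\le n^k$. Hence $n^{k^2/(k+1)}\le l_*\le d_*\le l$. By (\ref{eq:omega}),
Lemma~\ref{lem:Phi} applies with $d=d_*$ and $w=Cd_*^\alpha$. For every sample it
gives
\begin{equation}\label{eq:final}
 \E\Phi(t\gamma_I)\le Ct^2\Big(d_*+B\sqrt{(|I|+d_*)\,n^k}\;d_*^{-1/(2k)}\Big).
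\end{equation}
By Lemma~\ref{lem:offset} it suffices to show that $\E\Phi(18\gamma)\le Cd_*$.

If $d_*<n^k$, then $B\sqrt{ln^k}=d_*^{1+1/(2k)}$. So (\ref{eq:final}) with
$I=\{1,\dots,l\}$ is the required bound.

If $d_*=n^k$, then $Bd_*^{-1/(2k)}\le1$, and the right side of (\ref{eq:final})
is at most $Ct^2(n^k+|I|)$. Use (\ref{eq:step}) with $J=\{1,\dots,l\}$ and $t=18$,
and let $Q$ project onto the whole range of the Gram matrix. Then $H=0$ and
$\tr Q\le D$. Hence $\E\Phi(18\gamma)\le CD+C(n^k+\E|J'|)\le Cn^k$.
\end{proof}

\noindent\textit{Remark:} For $k=2,3$, Lemma~\ref{lem:width} gives
$\omega(d)\le CD^{1/8}d^{1/4}$ for all $d$. Lemmas~\ref{lem:offset} and
\ref{lem:Phi} with $d=\varepsilon l$, $0<\varepsilon\le1$, then bound the risk by
$C(\varepsilon+BD^{5/8}\varepsilon^{-1/4}l^{-3/4})$. At fixed accuracy,
$O(B^{4/3}n^{5k/6})$ observations are therefore enough. For constant $B$ this
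again saves a power of $n$, but we do not claim that it is sharp.

\subsection{A Lower Bound for All Estimators}\label{sec:lower}

The difficult distributions have two coexisting phases, like a Curie-Weiss model
at a first order transition. One phase is nearly uniform and maintains the
floor. In the other, averages over blocks of variables are far from zero. An
interaction between the block averages is then weak in the first phase, but
visible in the second.

Let $k\ge4$. Let $\xi:\{1,\dots,m\}\to\{-1,0,1\}$ take each of the values $\pm1$
exactly $\lfloor m/2\rfloor$ times. Choose $r$ disjoint blocks of
$v=\lfloor n/r\rfloor$ variables, so that $n/2\le rv\le n$. Let $y_j\in[-1,1]$ be
the average of $\xi$ over the variables in block $j$, and put
\[
 s:=\frac1r\sum_{j\le r}y_j^2\in[0,1],\qquad s_0:=E_Us\le\frac1v .
\]
By Hoeffding's inequality, the independent variables $vy_j^2$ have exponential
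tails under $U$, with absolute constants. Bernstein's inequality (Vershynin 2018,
Section~2.8) gives an absolute constant $c_0>0$ with
\begin{equation}\label{eq:bern}
 U(|s-s_0|\ge t)\le2\exp\big(-c_0n\min\{vt^2,t\}\big)\qquad(t>0).
\end{equation}
Put $\delta:=\min\{1/2,\,c_0/45\}$. We assume from now on that $v\ge1/\delta$.

\begin{lemma}\label{lem:phase}
There is a number $\mu\ge cn$ such that $P_0:=\frac23\,e^{\mu(s-s_0)^2}\,U$ is a
probability distribution with $P_0(s>\delta)\ge1/6$.
\end{lemma}
\begin{proof}
Write $X=|s-s_0|$. By continuity there is $\mu>0$ with $E_Ue^{\mu X^2}=3/2$. Since
$U(s=1)\ge3^{-n}$ and $s_0\le1/2$, we have $3^{-n}e^{\mu/4}\le3/2$. Thus
$\mu\le5n$. For $t\le\delta$ the right side of (\ref{eq:bern}) is at most
$2e^{-45nt^2}$. Hence
\[
 E_U\big[(e^{\mu X^2}-1)1_{X\le\delta}\big]
 \le\int_0^\infty4\mu t\,e^{(\mu-45n)t^2}dt=\frac{2\mu}{45n-\mu}\le\frac14 .
\]
It follows that $E_U[e^{\mu X^2}1_{X>\delta}]\ge1/4$. As $s_0\le\delta$, the event
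$X>\delta$ implies $s>\delta$, so $P_0(s>\delta)\ge1/6$. Finally, $X\le1$ and
(\ref{eq:bern}) give $1/4\le2e^{\mu-c_0\delta n}$, so $\mu\ge cn$.
\end{proof}

Let $\bj$ run over the $N=\binom rk$ subsets of $\{1,\dots,r\}$ of size $k$. For a
sign vector $\theta\in\{\pm1\}^N$ define
\[
 p_\theta:=N^{-1/2}\sum_{\bj}\theta_{\bj}\prod_{j\in\bj}y_j\ \in V .
\]

\begin{lemma}\label{lem:pack}
Let $r$ exceed a sufficiently large constant. There is a set $\Theta$ of at least
$e^{N/8}/2$ sign vectors such that, for all distinct $\theta,\theta'\in\Theta$,
\begin{enumerate}
\item[(i)] $|p_\theta|\le C\sqrt r\,s^{k/2}$ on $\Omega$,
\item[(ii)] $E_{P_0}p_\theta=0$ and $E_{P_0}e^{|p_\theta|}\le16$,
\item[(iii)] $E_{P_0}|p_\theta-p_{\theta'}|\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\theta$ uniformly at random. Property (i) is an estimate of
Kahane-Salem-Zygmund type (Kahane 1985). Consider the $k$-linear form
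$\sum_{j_1<\dots<j_k}\theta_{\bj}z^1_{j_1}\cdots z^k_{j_k}$. At fixed unit vectors
its modulus exceeds $t$ with probability at most $2e^{-t^2/2}$. Its norm is at
most twice its maximal modulus on $k$-tuples from a $1/(2k)$-net of the unit
sphere of $\R^r$, and there is such a net with at most $(1+4k)^r$ points. So the
norm is at most $C\sqrt r$ with probability at least $3/4$. This gives (i),
because $|y|^2=rs$ and $N\ge(r/k)^k$.

Under $P_0$ the law of $(y_1,\dots,y_r)$ is invariant under sign changes and
permutations. Hence the monomials in $p_\theta$ are centered and orthogonal. At
each point of $\Omega$ we have $\E e^{|p_\theta|}\le2\sqrt e<4$. By Markov's
inequality, (ii) holds with probability at least $3/4$.

So at least half of all sign vectors satisfy (i) and (ii). A Hamming ball of
radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. Choosing
greedily, we find at least $e^{N/8}/2$ vectors which satisfy (i) and (ii) and have
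mutual distances at least $N/4$.

For two of them put $f=p_\theta-p_{\theta'}$. By orthogonality and symmetry,
$E_{P_0}f^2\ge E_{P_0}(y_1^2\cdots y_k^2)$. Now $s^k$ is the average of
$y_{j_1}^2\cdots y_{j_k}^2$ over all $k$-tuples, and at most a fraction $k^2/r$ of
the tuples have a repeated index. By Lemma~\ref{lem:phase},
\[
 E_{P_0}f^2\ge E_{P_0}s^k-k^2/r\ge\delta^k/6-k^2/r\ge c .
\]
Property (ii) gives $E_{P_0}f^4\le C$. H\"older's inequality now yields
$E_{P_0}|f|\ge(E_{P_0}f^2)^{3/2}(E_{P_0}f^4)^{-1/2}\ge c$.
\end{proof}

\begin{theorem}\label{theo:lower}
Let $k\ge4$, $B\ge1$ and $l\ge1$. For every estimator $\tilde P$, with values in
the set of all distributions on $\Omega$, there is $P\in\Hyp$ such that
\[
 \E\,\KL(P\|\tilde P)\ \ge\ 2\big(\E\,\TV(P,\tilde P)\big)^2\ \ge\
 c\,\min\Big\{1,\frac{d_*}{l}\Big\}.
\]
Here $\TV$ denotes the total variation distance.
\end{theorem}
\begin{proof}
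The first inequality follows from those of Pinsker and Jensen. For the second,
take
\[
 r:=\lfloor\delta\,d_*^{1/k}/2\rfloor,\qquad\tau^2:=c_1\min\{1,d_*/l\},
\]
where $c_1$ is a sufficiently small constant. We have
$n^{k/(2k+1)}\le d_*^{1/k}\le n$. So $r$ is large, $v\ge1/\delta$ and
$N\asymp d_*$. For $\theta\in\Theta$ define
\[
 P_\theta:=e^{\tau p_\theta}P_0/Z_\theta,\qquad Z_\theta:=E_{P_0}e^{\tau p_\theta}.
\]
For $0\le t\le1$ we have $0\le e^{tp}-1-tp\le t^2e^{|p|}$. Thus (ii) gives
$1\le Z_\theta\le1+16\tau^2$.

We check that $P_\theta\in\Hyp$. We have
\[
 \ln(P_\theta/U)=\mu(s-s_0)^2+\tau p_\theta-\ln(3Z_\theta/2).
\]
This lies in $V$, since $(s-s_0)^2$ has degree at most $4$. For small $c_1$ we
have $\ln(3Z_\theta/2)\le1/2\le B/2$. Where $s\ge2/v$, we have $s-s_0\ge s/2$, and
(i) gives
\[
 \mu(s-s_0)^2\ge cn\,s^2\ge C\sqrt r\,s^{k/2}\ge\tau|p_\theta| .
\]
Where $s<2/v\le4r/n$, property (i) and the inequality $d_*^{(2k+1)/k}\le B^2n^kl$
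give
\[
 \tau^2p_\theta^2\le C\tau^2\,\frac{r^{k+1}}{n^k}
 \le Cc_1\,\frac{d_*^{(2k+1)/k}}{l\,n^k}\le\frac{B^2}4 .
\]
In both cases $\ln(P_\theta/U)\ge-B$, which means $P_\theta\ge\lambda$.

Next we compare the distributions. By Jensen's inequality and (ii),
\[
 \KL(P_\theta\|P_0)\le\ln E_{P_0}(P_\theta/P_0)^2
 \le\ln E_{P_0}e^{2\tau p_\theta}\le64\tau^2 .
\]
Moreover $E_{P_0}|P_\theta/P_0-1-\tau p_\theta|\le2(Z_\theta-1)\le32\tau^2$. By
(iii), distinct $\theta,\theta'\in\Theta$ therefore satisfy
\[
 2\,\TV(P_\theta,P_{\theta'})\ge c\tau-64\tau^2\ge c\tau/2 .
\]
Let $\theta$ be uniform on $\Theta$. Its mutual information with the sample is at
most $64l\tau^2\le64c_1d_*$. By Fano's inequality, every rule for identifying
$\theta$ fails with probability at least
\[
 1-\frac{64c_1d_*+\ln2}{N/8-\ln2}\ge\frac12 .
\]
Apply this to the rule which picks the $P_\theta$ nearest to $\tilde P$ in total
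variation. It shows that $\E\,\TV(P_\theta,\tilde P)\ge c\tau$ for some $\theta$.
\end{proof}

The construction explains the exponent in (\ref{eq:lstar}). With $r$ blocks there
are about $r^k$ unknown interactions. If their joint effect in the second phase
is of order one, then they lower the log-probabilities in the first phase by at
most about $\sqrt r\,(r/n)^{k/2}$. The floor allows this as long as $r^{k+1}$ is
at most of order $B^2n^k$.

\subsection{Sample Size and Model Selection}\label{sec:select}

Theorems~\ref{theo:upper} and \ref{theo:lower} together prove the rate
(\ref{eq:rate}). Solving for $l$ gives the sample size.

\begin{corollary}
Let $k\ge4$, $1\le B\le\sqrt n$ and $0<\varepsilon\le c$. The smallest $l$ for
which some estimator has expected Kullback-Leibler error at most $\varepsilon$ on
all of $\Hyp$ satisfies
\[
 l\ \asymp\ \frac1\varepsilon\,
 \min\Big\{n^k,\ \Big(\frac{B^2n^k}{\varepsilon}\Big)^{\frac k{k+1}}\Big\}.
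\]
The same holds for expected total variation error at most $\sqrt\varepsilon$.
\end{corollary}

Neither $k$ nor $\lambda$ has to be known in advance. We use the progressive
mixture rule (Yang 2000, Catoni 2004). Given $M$ fixed distributions and $l'$
observations, it returns a distribution whose expected Kullback-Leibler error
exceeds that of the best of the $M$ by at most $(\ln M)/(l'+1)$.

\begin{corollary}
There is an estimator $\tilde P$, which depends on neither $k$ nor $B$, with the
following property. For every fixed $k\ge4$, all $1\le B\le\sqrt n$, all
$l\ge8l_*$ and all $P\in\Hyp$, we have $\E\,\KL(P\|\tilde P)\le Cd_*/l$.
\end{corollary}
\begin{proof}
From the first $\lceil l/2\rceil$ observations compute the empirical minimizer
for every order up to $n$ and every
$B'\in\{1,2,\dots,\lfloor\sqrt n\rfloor,\sqrt n\}$. These are at most $n^2$
distributions. One of them belongs to the order $k$ and to some $B'\in[B,2B]$. By
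Theorem~\ref{theo:upper}, its expected error is at most $Cd_*/l$. The mixture
rule, applied to the remaining observations, adds at most
$C(\ln n)/l\le Cd_*/l$.
\end{proof}

\section{CONCLUSION}

A lower bound on the probabilities reduces the complexity of a log-linear model,
although neither the number of parameters nor the VC dimension shows it. For
$k\ge4$ and $1\le B\le\sqrt n$, the number that takes their place is
$d_*=\min\{n^k,(B^2n^kl)^{k/(2k+1)}\}$. For $l\ge l_*$ the minimizer of the
empirical risk has worst-case excess risk of order $d_*/l$, and no estimator does
better by more than a constant factor.

Some questions remain open. For $k=2$ and $k=3$ we have shown that the floor can
save a power of $n$, but we have not found the optimal power. Our bounds assume
that the true distribution lies in the class, whereas the confidence term of
Herrmann and Janzing does not. We have not optimized the dependence of the
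constants on $k$ and $m$. Finally, the floor consists of exponentially many
constraints, and we do not know whether the rate can be attained in polynomial
time.

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Akaike, H. (1973). Information theory and an extension of the maximum
likelihood principle. \emph{Second International Symposium on Information
Theory}, 267--281.
\item Austrin, P. and H{\aa}stad, J. (2011). Randomly supported independence and
resistance. \emph{SIAM J. Comput.} 40, 1--27.
\item Barron, A. and Sheu, C.-H. (1991). Approximation of density functions by
sequences of exponential families. \emph{Ann. Statist.} 19, 1347--1369.
\item Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher
complexities. \emph{Ann. Statist.} 33, 1497--1537.
\item Blekherman, G. (2004). Volumes of nonnegative polynomials, sums of squares
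and powers of linear forms. arXiv:math/0402158.
\item Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic
Optimization}. Springer.
\item Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2020). Learning
Ising models from one or multiple samples. arXiv:2004.09370.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates
of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} 14.
arXiv:1806.06887.
\item Eskenazis, A. and Ivanisvili, P. (2021). Learning low-degree functions from
a logarithmic number of random queries. arXiv:2109.10162.
\item Eskenazis, A., Ivanisvili, P. and Streck, L. (2023). Low-degree learning and
the metric entropy of polynomials. \emph{Discrete Analysis} 2023:17.
\item Ghosh, M. (2026). Random harmonics and LP integrality gaps for polynomial
optimization on the sphere. arXiv:2611.08836.
\item Herrmann, D. J. L. and Janzing, D. (2003). Selection criterion for
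log-linear models using statistical learning theory. arXiv:math/0302079.
\item Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed.
Cambridge University Press.
\item Klivans, A. and Meka, R. (2017). Learning graphical models using
multiplicative weights. \emph{Proc. FOCS}.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss:
localization through offset Rademacher complexity. \emph{Proc. COLT}.
\item Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$
$(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris} 303, 289--292.
\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian
mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge
University Press.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces.
\emph{Lecture Notes in Math.} 1206, 167--241.
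\item Talagrand, M. (2003). \emph{Spin Glasses: A Challenge for Mathematicians}.
Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.
\item Vuffray, M., Misra, S. and Lokhov, A. Y. (2019). Efficient learning of
discrete graphical models. arXiv:1902.00600.
\item Yang, Y. (2000). Mixing strategies for density estimation. \emph{Ann.
Statist.} 28, 75--87.
\end{list}

\end{document}
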